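# Optimal Truncation for Hybrid Personalized Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid personalized differential privacy (Hybrid-PDP) gives every record and every user a separate privacy budget. Ding, Chen and Dong reduce it to record-level DP. Their reduction deletes $O(\ell\log(\ell/\beta)/\varepsilon_{\min}(D))$ records and runs a record-DP mechanism with budget $\varepsilon_{\min}(D)/8$. Here $\varepsilon_{\min}(D)$ is the strictest requirement in the dataset, $\ell$ is the logarithm of the public budget range, and $\beta$ is the failure probability.

We improve both quantities and prove matching lower bounds. With the same downstream budget, we delete only $O(\log(\log(2+\rho)/\beta)/\varepsilon_{\min}(D))$ records, where $\rho$ measures the spread of the strictest requirements actually present. This saves a factor $\ell$ in the worst case and removes all dependence on $\ell$ when the spread is bounded. The resulting counting error is optimal for all spreads simultaneously. For small budgets, we also replace $1/8$ by any constant below $3/4$. No reduction that makes one black-box call on a sub-dataset can exceed $3/4$ as $\beta\to0$.

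## 1 Introduction

Differential privacy (DP) [1] usually protects everyone with one budget. Personalized DP (PDP) [2] lets the budget vary. In a hospital database, it may have to vary at two levels: a psychiatric note needs more protection than a vaccination entry, and some patients want stronger protection for their whole file. Ding, Chen and Dong [3] introduced Hybrid-PDP to enforce both kinds of requirement together.

Their main result [3, Theorem 5.2] converts any record-DP mechanism $\mathcal M$ for a query $Q$ into a Hybrid-PDP mechanism. With probability at least $1-\beta$, there is $D'\subseteq D$ with

$$
|\widetilde Q(D)-Q(D)|\le \underbrace{|Q(D)-Q(D')|}_{\text{I}}+\underbrace{\mathrm{Err}_{\mathcal M}\bigl(D',c\,\varepsilon_{\min}(D),\beta/2\bigr)}_{\text{II}},
\qquad |D\setminus D'|\le \frac{k}{\varepsilon_{\min}(D)}. \tag{1}
$$

They obtain $c=1/8$ and $k=O(\ell\log(\ell/\beta))$. Here $\ell=\lceil\log(\hat\varepsilon/\check\varepsilon)\rceil+1$, and $[\check\varepsilon,\hat\varepsilon]$ is a public range for $\varepsilon_{\min}(D)$, derived from bounds on the budgets and on each user's contribution.

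Component I therefore still pays for requirements that could occur but do not. Moreover, one record with a tiny budget can make the whole bound vacuous. This raises the question:

> *How few records must a general Hybrid-PDP reduction delete, and how much budget can it pass to the record-DP mechanism?*

### 1.1 Our Results

We introduce the *spread* $\rho(D)$, which is roughly the factor by which $\varepsilon_{\min}(D)$ can be raised by deleting data of small total budget. It never exceeds $\hat\varepsilon/\check\varepsilon$, and it is constant when enough data lies near the strictest requirement. Our contributions are as follows.

- **Fewer deletions (Theorem 5.2).** We achieve (1) with $c=1/8$ and
$$k=8\ln\frac{6(2+\log\rho(D))}{\beta}.$$
The reduction runs in near-linear time. It needs no public lower bound on budgets and no contribution bound. For the parameters in the experiments of [3] ($\ell=31$, $\beta=0.1$), their proof gives $k=16\ell\ln(2\ell/\beta)\approx3189$, while ours gives $k\le61$ on every dataset. The theorem also bounds the total *budget* of the deleted data, which makes it robust to outliers.

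- **A larger budget (Theorem 5.3).** At a constant-factor cost in $k$, we achieve every $c<1/2$. When $\varepsilon_{\min}(D)$ is below a constant depending on $c$, we achieve every $c<3/4$.

- **Optimality (Theorems 6.1 and 6.2).** On datasets of spread at most $P$, every Hybrid-PDP mechanism has counting error $\Omega(\log(\log P/\beta)/\varepsilon_{\min}(D))$. For fixed $c$ and $\beta$, guarantee (1) requires $k\ge(1-o(1))\ln\ln P$, and our leading constant can be made arbitrarily close to $1$. Every one-call reduction has $c\le 3/(4(1-\beta))$.

## 2 Related Work

To our knowledge, [3] is the only earlier general result for Hybrid-PDP. We keep its outline: select a threshold, truncate, and call $\mathcal M$.

Other work personalizes a single level. Chen et al. [4] give a reduction for record budgets by partitioning the budget range, with a doubly logarithmic dependence on that range for counting. Sun et al. [5] develop personalized truncation for counts, sums and user-level relational queries. For Gaussian mean estimation, Dong and Ge [6] delete users of total budget $\tilde O(1)$ and allow unbounded budget ranges. Record-level PDP is a special case of our model, so the spread bound applies there too.

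Our selector builds on the sparse vector technique [7] for monotone queries [8]. For $\theta=1$ below, its stopping rule is Durfee's Gumbel variant [9]. Dong and Yi [10] use sparse vector to obtain data-dependent doubly logarithmic errors. Hu, Ding and Dong [11] apply it to a deletion distance to choose a degree bound. Chaudhuri, Hsu and Song [12] obtain range-independent selection under approximate DP. We also use amplification by sampling, as in [2], and the packing method [13].

The new ingredients are the look-ahead weights of Section 5.3, the retention probabilities of Section 5.5, and the proof that the latter are optimal.

## 3 Preliminary

### 3.1 Notation

We follow the notation of [3]. Each record has one owner. A dataset $D$ is a finite set of records, $D(u)$ is the part owned by user $u$, and $m(D,u)=|D(u)|$. The budget functions $\Phi_{\rm rec}$ and $\Phi_{\rm user}$ are public and positive. For a public cap $\hat\varepsilon>0$, let

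$$
\varepsilon_{\min}(D)=\min\Bigl\{\hat\varepsilon,\ \min_{r\in D}\Phi_{\rm rec}(r),\ \min_{u\in D}\frac{\Phi_{\rm user}(u)}{m(D,u)}\Bigr\}.
$$

With the value of $\hat\varepsilon$ used in [3], the cap matters only for the empty dataset. We write $\log$ for $\log_2$.

### 3.2 Hybrid Personalized Differential Privacy

Two datasets are *$r$-neighbors* if they differ by the insertion of record $r$. They are *$u$-neighbors* if they differ by the insertion of any set of records of user $u$. The *budget of the pair* is $\Phi_{\rm rec}(r)$ or $\Phi_{\rm user}(u)$, respectively.

**Definition 3.1 ([3]).** A mechanism $\mathcal A$ satisfies Hybrid-PDP if $\Pr[\mathcal A(D)\in Y]\le e^{\varphi}\Pr[\mathcal A(D')\in Y]$ for all neighbors $D,D'$ with budget $\varphi$ and all events $Y$.

We call $\mathcal A$ *$s$-private* if this holds with $s\varphi$ in place of $\varphi$. Adaptively composing an $s$-private and an $s'$-private mechanism gives an $(s+s')$-private one [3].

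A record-DP mechanism is a family $\mathcal M(\cdot,b)$, $b>0$, where $\mathcal M(\cdot,b)$ is $b$-DP under insertion or deletion of a record. Its error on $D$ is at most $\mathrm{Err}_{\mathcal M}(D,b,\beta)$ with probability at least $1-\beta$. As in the analysis of [3], this bound is taken to be nonincreasing in $b$.

## 4 Deletion Cost and Spread

A user's records can be deleted one at a time or in a single user-level step. For $D'\subseteq D$, we therefore define

$$
\mathrm{cost}(D,D')=\sum_u\min\Bigl\{\Phi_{\rm user}(u),\ \sum_{r\in D(u)\setminus D'}\Phi_{\rm rec}(r)\Bigr\}.
$$

**Lemma 1.** *For $D'\subseteq D$, we have $|D\setminus D'|\le \mathrm{cost}(D,D')/\varepsilon_{\min}(D)$. The output probabilities of a Hybrid-PDP mechanism on $D$ and $D'$ differ by a factor of at most $e^{\mathrm{cost}(D,D')}$.*

Complete proofs of all statements are in Appendix A.

For $0<\tau\le\hat\varepsilon$ and $L\ge0$, define

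$$
H_D(\tau)=\min_{D'\subseteq D:\ \varepsilon_{\min}(D')\ge\tau}\mathrm{cost}(D,D'),\qquad
\varepsilon_L(D)=\max_{D'\subseteq D:\ \mathrm{cost}(D,D')\le L}\varepsilon_{\min}(D').
$$

Thus $\varepsilon_L(D)\ge\varepsilon_{\min}(D)$ is the strictest requirement left after trimming cost $L$, with equality for $L=0$. The function $H_D$ is nondecreasing, and $H_D(\tau)\le L$ exactly when $\tau\le\varepsilon_L(D)$.

Besides $\beta\in(0,1)$, the framework has four public parameters.

| Parameter | Role | Default |
|---|---|---|
| $\alpha\in(0,1)$ | share of the budget spent on selection | $1/2$ |
| $\theta\in(0,1]$ | shape of the selection noise | $1$ |
| $\gamma\in(1,2]$ | ratio of the threshold grid | $2$ |
| $L\ge0$ | trimming level | $0$ |

For $x\ge1$, set

$$
K(x)=L+\frac{(1+\theta)^2}{\alpha}\Bigl(\ln(2+\log_\gamma x)+\frac1\theta\ln\frac6\beta\Bigr).
$$

With the defaults, $K(x)=8\ln(6(2+\log x)/\beta)$.

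**Definition 4.1 (Spread).**
$$\rho(D)=\sup\bigl\{x\in[1,\hat\varepsilon/\varepsilon_L(D)]:\ H_D(x\,\varepsilon_L(D))\le K(x)\bigr\}.$$

The set contains $1$, so $1\le\rho(D)\le\hat\varepsilon/\varepsilon_{\min}(D)$. By monotonicity,

$$
H_D(x\,\varepsilon_L(D))>K(\hat\varepsilon/\varepsilon_L(D))\quad\Longrightarrow\quad\rho(D)\le x. \tag{2}
$$

For example, take the defaults and the experimental range of [3], with $\beta=0.1$. Then $\rho(D)\le4$ whenever raising $\varepsilon_{\min}(D)$ fourfold costs more than $61$.

## 5 A Hybrid-PDP Framework with Spread-Dependent Error

### 5.1 Straightforward Attempts

*Attempt 1: Splitting the budget geometrically.* The factor $\ell$ in [3] comes from dividing the budget evenly among $\ell$ noisy counts. For records, one could spend an amount proportional to $\tau$ at threshold $\tau$ and sum a geometric series. This fails for users. A heavy user changes the count at threshold $\tau$ by about $\Phi_{\rm user}(u)/\tau$, and so pays the same amount at every level.

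*Attempt 2: Scanning from a public endpoint.* Sparse vector avoids composition, but its usual error grows with the logarithm of the number of levels scanned. That number depends on where the scan starts, even if all budgets in $D$ are equal.

We instead scan the cost $H_D$, and weight each level by its position relative to the data.

### 5.2 Top-truncation: Deleting at Minimum Cost

Order the records by nonincreasing budget, breaking ties by a fixed public order. Call $r$ *eligible* at $\tau$ if $\Phi_{\rm rec}(r)\ge\tau$. The *top-truncation* $T_\tau(D)$ keeps the first $\lfloor\Phi_{\rm user}(u)/\tau\rfloor$ eligible records of each user $u$, or all of them if there are fewer. This is the doubly-truncation of [3], with the order chosen so that the largest budgets survive.

**Lemma 2.** *For every $\tau\in(0,\hat\varepsilon]$:*

1. *$\mathrm{cost}(D,T_\tau(D))=H_D(\tau)$.*
2. *If $D\subseteq D^+$ are neighbors with budget $\varphi$, then $0\le H_{D^+}(\tau)-H_D(\tau)\le\varphi$.*
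3. *For $s>0$, the mechanism $\mathcal M(T_\tau(D),s\tau/2)$ is $s$-private.*

*Proof sketch.* An inserted record displaces at most one retained record, whose budget is no larger than its own. Each user's cost is capped by that user's budget.

### 5.3 Threshold Selection with Look-ahead

Let $w(t)=t^{-\theta}-(t+1)^{-\theta}$ for integers $t\ge1$. These weights decrease, sum to $1$, and satisfy $w(t)\ge\theta(t+1)^{-1-\theta}$.

> **Algorithm 1: Threshold Selection**
>
> 1. Set $\lambda=\alpha/(1+\theta)$ and $\delta=\beta/6$. For $j\ge0$, let $\tau_j=\hat\varepsilon\gamma^{-j}$ and $H_j=H_D(\tau_j)$.
> 2. For $j\ge1$, let
> $$a_j=\frac\delta\theta\,\min_{0\le i<j}\ w(j-i)\,e^{\lambda(H_i-L)}.$$
> 3. Draw $Z$ from the Gamma distribution with shape $\theta$ and scale $1$. Given $Z$, draw independent $N_j\sim\mathrm{Poisson}(Za_j)$.
> 4. Let $J$ be the largest $j$ with $N_j>0$, or $0$ if there is none. Return $\tau_J$.

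The minimum in step 2 discounts a threshold whenever a much larger one is still cheap. The weights thus act like a prior centered at the unknown $\varepsilon_L(D)$. This costs no extra privacy, because a minimum preserves the bounds of Lemma 2(2).

**Theorem 5.1.** *Algorithm 1 is $\alpha$-private. Each of the following fails with probability at most $\beta/6$:*

*(i) $\tau_J>\varepsilon_L(D)/\gamma$;*

*(ii) $H_D(\tau_J)\le K(\rho(D))$.*

*With unit-cost real arithmetic and sampling, its expected time is $O(N\log(N+1)+n_0^2+1)$, where $N=|D|$ and $n_0=\lceil\log_\gamma(\hat\varepsilon/\varepsilon_{\min}(D))\rceil$.*

*Proof sketch.* We have $\Pr[J\le j]=(1+\sum_{i>j}a_i)^{-\theta}$, and privacy follows from this formula. The thresholds violating (i) have total weight at most $\delta/\theta$. The largest threshold satisfying (ii) is either $\tau_0$ or has weight at least $\delta^{-1/\theta}$.

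### 5.4 Overall Mechanism

> **Algorithm 2: Hybrid-PDP Mechanism**
>
> 1. Obtain $\tau$ from Algorithm 1.
> 2. Set $D'=T_\tau(D)$ and return $\widetilde Q(D)=\mathcal M(D',(1-\alpha)\tau/2)$.

**Theorem 5.2.** *For all budget functions and every record-DP mechanism $\mathcal M$, Algorithm 2 satisfies Hybrid-PDP. With probability at least $1-\beta$,*

$$
|\widetilde Q(D)-Q(D)|\le|Q(D)-Q(D')|+\mathrm{Err}_{\mathcal M}\Bigl(D',\frac{1-\alpha}{2\gamma}\,\varepsilon_L(D),\frac\beta2\Bigr),
$$

$$
\mathrm{cost}(D,D')\le K(\rho(D)),\qquad |D\setminus D'|\le\frac{K(\rho(D))}{\varepsilon_{\min}(D)}.
$$

*Proof sketch.* Combine Theorem 5.1 with Lemmas 1 and 2.

The defaults give the first result of Section 1.1.

*Remark.* One may also want to protect the *replacement* of a user's whole record set. It suffices to run Algorithm 1 with $\alpha/2$ in place of $\alpha$, which doubles $K-L$. A replacement is two user-level steps, and the proof of Lemma 2(3) already covers it.

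**Count and distinct count.** With the Laplace mechanism and the defaults, the error is at most $(K(\rho(D))+8\ln(2/\beta))/\varepsilon_{\min}(D)$. For bounded spread, this is $O(\log(2/\beta)/\varepsilon_{\min}(D))$. The Laplace mechanism has the same order of error when $\varepsilon_{\min}(D)$ is public.

**Outliers.** Take $\hat\varepsilon=L=1$ and the other defaults. Suppose each user has one record, and all budgets equal $1$ except for one record with budget $10^{-9}$. The counting bound of [3] exceeds $10^9$. Here $\varepsilon_L(D)=\rho(D)=1$, so we delete at most $K(1)+1$ records, and the counting error is $O(\log(2/\beta))$.

**Sum estimation.** Let record $r$ have a nonnegative integer value $F(r)$. In the spirit of [5], compare each value with its own budget: replace $r$ by $F(r)$ records with the same owner and budget $\Phi_{\rm rec}(r)/F(r)$, and count. By group privacy, this preserves Hybrid-PDP. The error is $O(\Delta\log(\log(2+\rho)/\beta))$, where $\rho$ is the spread of the expanded dataset and

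$$
\Delta=\max\Bigl\{\frac1{\hat\varepsilon},\ \max_{r\in D}\frac{F(r)}{\Phi_{\rm rec}(r)},\ \max_{u\in D}\frac{\sum_{r\in D(u)}F(r)}{\Phi_{\rm user}(u)}\Bigr\}.
$$

The bound in [3] scales with $\max_rF(r)/\varepsilon_{\min}(D)$. For a nonzero sum this is at least $\Delta$, and it can be arbitrarily larger when large values carry large budgets.

### 5.5 Soft Truncation: Raising the Budget to 3/4

Hard truncation loses a factor $2$ because inserting one record can evict another. We reduce this loss by thinning heavy users gradually. Let $\kappa=\Phi_{\rm user}(u)/\tau$, and suppose $u$ has $m$ eligible records. The *soft truncation* $S_\tau(D)$ drops the ineligible records and keeps each eligible one independently with probability

$$
p(m)=\min\Bigl\{1,\ \max\Bigl\{0,\ \frac{4\kappa-m}{3\kappa}\Bigr\}\Bigr\}.
$$

**Lemma 3.** *For $s>0$ and $\tau\in(0,\hat\varepsilon]$, the mechanism $\mathcal M(S_\tau(D),\ln(1+3s\tau/4))$ is $s$-private. Moreover, $\mathbb E|D\setminus S_\tau(D)|\le H_D(\tau)/\varepsilon_{\min}(D)$.*

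*Proof sketch.* Inserting $t$ eligible records of one user moves the vector of retention probabilities by at most $\frac43\min\{t,\kappa\}$ in $\ell_1$ norm. This one inequality handles both privacy levels.

Let $g(x)=\max\{x/2,\ \ln(1+3x/4)\}$. Modify step 2 of Algorithm 2 to call $\mathcal M$ with budget $g((1-\alpha)\tau)$. Use $D'=S_\tau(D)$ if the logarithmic term is strictly larger, and $D'=T_\tau(D)$ otherwise.

**Theorem 5.3.** *For $\alpha\le1/2$, the modified mechanism satisfies Hybrid-PDP. With probability at least $1-\beta$, we have $|D\setminus D'|\le3K(\rho(D))/\varepsilon_{\min}(D)$ and*

$$
|\widetilde Q(D)-Q(D)|\le|Q(D)-Q(D')|+\mathrm{Err}_{\mathcal M}\Bigl(D',\ g\Bigl(\frac{1-\alpha}{\gamma}\,\varepsilon_L(D)\Bigr),\ \frac\beta2\Bigr).
$$

*Proof sketch.* Argue as for Theorem 5.2, using Lemma 3 and a Chernoff bound.

We have $g(x)\ge x/2$, and $g(x)/x\to3/4$ as $x\to0$. Taking $\alpha$ near $0$ and $\gamma$ near $1$ gives the second result of Section 1.1.

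## 6 Optimality

Throughout this section, $L=0$.

### 6.1 The Number of Deleted Records

**Theorem 6.1.** *Let $P>1$, $0<\beta\le1/2$ and $0<\xi\le\min\{1,\hat\varepsilon\}$. Let the domain consist of infinitely many single-record users for each $\varphi\in[\xi/P,\xi]$, with both budgets equal to $\varphi$. Suppose that a Hybrid-PDP mechanism estimates $|D|$ within $k/\varepsilon_{\min}(D)$, with probability at least $1-\beta$, whenever $\rho(D)\le P$. Then*

$$
1\le2\beta e^{2k+2}\qquad\text{and}\qquad \ln P<(1+2\beta e^{k+2})\ln(2k+3).
$$

*Hence $k=\Omega(\ln(\ln P/\beta))$ once $(\ln P)/\beta$ exceeds an absolute constant. For fixed $\beta$, we have $k\ge(1-o(1))\ln\ln P$ as $P\to\infty$.*

*Proof sketch.* Add a cluster of cost about $k$ to a large dataset, at one of many separated budget scales. Different scales force disjoint answers.

Our counting error is therefore minimax optimal for every $P$, although the algorithm does not know $P$.

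The theorem also determines the leading constant. Applied to the Laplace mechanism, any guarantee of the form (1) gives counting error $(k+c^{-1}\ln(2/\beta))/\varepsilon_{\min}(D)$. For fixed $c$ and $\beta$, it thus needs $k\ge(1-o(1))\ln\ln P$. Theorem 5.2 has leading constant $(1+\theta)^2/\alpha$, which can be made arbitrarily close to $1$ with a constant $c>0$.

### 6.2 The Downstream Budget

A *one-call reduction* is a randomized map $D\mapsto(S,b)$, with $S\subseteq D$ and $b>0$, such that $\mathcal M(S,b)$ satisfies Hybrid-PDP for every record-DP mechanism $\mathcal M$. The framework of [3] and both of ours have this form.

**Theorem 6.2.** *Suppose $c(1-\beta)>3/4$. There is an integer $\kappa$ such that the following holds for all sufficiently small $\varepsilon$. Take infinitely many users with $2\kappa-1$ possible records each, $\Phi_{\rm rec}\equiv\varepsilon$ and $\Phi_{\rm user}\equiv\kappa\varepsilon$. No one-call reduction achieves both $b\ge c\,\varepsilon_{\min}(D)$ and $|D\setminus S|=o(|D|)$ with probability at least $1-\beta$ on all datasets.*

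*Proof sketch.* A typical user with $\kappa$ records must be retained almost fully. Record-level privacy limits how fast retention can fall as that user grows to $2\kappa-1$ records. User-level privacy limits how much can remain at the end.

## 7 Conclusion

The truncation overhead of Hybrid-PDP is governed by the spread of the strictest requirements in the data, and we have determined it up to a constant factor. For small budgets and failure probabilities, the best downstream constant of a one-call reduction is $3/4$.

Our two sharp constants, $1$ for deletions and $3/4$ for the budget, are approached at opposite ends of the range of $\alpha$. Their exact joint trade-off remains open, as does the best downstream constant for large budgets.

## A Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 1

Suppose user $u$ loses $n_u$ records. Then $n_u\varepsilon_{\min}(D)$ is at most their total record budget. It is also at most $m(D,u)\varepsilon_{\min}(D)\le\Phi_{\rm user}(u)$. Summing over users proves the first claim.

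For the second, pass from $D$ to $D'$ one user at a time. For each user, take one user-level step or a sequence of record-level steps, whichever is cheaper. Multiply the privacy inequalities along this path. ∎

### A.2 Proof of Lemma 2

(1) A subset has $\varepsilon_{\min}\ge\tau$ exactly when all its records are eligible and each user $u$ keeps at most $\lfloor\Phi_{\rm user}(u)/\tau\rfloor$ of them. Among such subsets, $T_\tau(D)$ maximizes the retained record budget of every user. It therefore minimizes every term of the cost.

(2) Insert one record $r$. There are three cases:

- The record $r$ is not retained. The deleted set gains only $r$.
- It is retained and displaces nothing. The deleted set is unchanged.
- It displaces one record that follows it in the order. The deleted set gains that record, whose budget is at most $\Phi_{\rm rec}(r)$.

In each case, the owner's cost rises by an amount in $[0,\Phi_{\rm rec}(r)]$ and no other term changes. Inserting several records of $u$ thus only raises $u$'s term, which always lies in $[0,\Phi_{\rm user}(u)]$.

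(3) An ineligible record has no effect. An eligible record changes $T_\tau(D)$ in at most two records, so its privacy loss is at most $s\tau\le s\Phi_{\rm rec}(r)$. Any change to $D(u)$ alters at most $2\Phi_{\rm user}(u)/\tau$ retained records, so its loss is at most $s\Phi_{\rm user}(u)$. ∎

### A.3 Proof of Theorem 5.1

Write $\varepsilon_L=\varepsilon_L(D)$ and $\Lambda_j=\sum_{i>j}a_i$. Let $n=\lceil\log_\gamma(\hat\varepsilon/\varepsilon_L)\rceil$, so that $\varepsilon_L/\gamma<\tau_n\le\varepsilon_L$ and $H_n\le L$. Choosing $i=n$ in the minimum gives $a_j\le(\delta/\theta)w(j-n)$ for $j>n$. Hence

$$\Lambda_n\le\delta/\theta. \tag{3}$$

In particular, $\Lambda_0<\infty$ and $J$ is finite almost surely. For $j\ge0$,

$$\Pr[J\le j]=\mathbb E\,e^{-Z\Lambda_j}=(1+\Lambda_j)^{-\theta}. \tag{4}$$

**Privacy.** For $j\ge1$, equation (4) gives

$$\Pr[J=j]=\theta\int_0^1\frac{a_j}{(1+\Lambda_j+za_j)^{1+\theta}}\,dz .$$

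Pass from $D$ to a neighbor $D^+\supseteq D$ with budget $\varphi$. By Lemma 2(2), every $a_i$ is multiplied by a factor in $[1,e^{\lambda\varphi}]$. The numerator above therefore grows by a factor in $[1,e^{\lambda\varphi}]$, and the denominator by a factor in $[1,e^{(1+\theta)\lambda\varphi}]$. Since $(1+\theta)\lambda=\alpha$, the probability changes by a factor in $[e^{-\alpha\varphi},e^{\alpha\varphi}]$. By (4), $\Pr[J=0]$ changes by a factor in $[e^{-\theta\lambda\varphi},1]$.

**Claim (i).** The claim holds if $J\le n$. By (3) and (4),
$$\Pr[J>n]=1-(1+\Lambda_n)^{-\theta}\le\theta\Lambda_n\le\delta.$$

**Claim (ii).** Let $j$ be the least index with $H_j\le K(\rho(D))$. Then $j\le n$. Since $H_i$ is nonincreasing in $i$, the claim fails only if $J<j$. We may thus assume $j\ge1$.

Fix $i<j$ and let $x_i=\tau_i/\varepsilon_L\in(1,\hat\varepsilon/\varepsilon_L]$. We claim that $H_i>K(x_i)$. If $x_i>\rho(D)$, this follows from Definition 4.1. Otherwise, $H_i>K(\rho(D))\ge K(x_i)$ by the choice of $j$.

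Also, $j-i+1\le n-i+1\le2+\log_\gamma x_i$. The definition of $K$ now gives

$$\lambda(H_i-L)>(1+\theta)\ln(j-i+1)+(1+1/\theta)\ln(1/\delta).$$

Since $w(t)\ge\theta(t+1)^{-1-\theta}$, it follows that $w(j-i)e^{\lambda(H_i-L)}\ge\theta\delta^{-1-1/\theta}$ for every $i<j$. Thus $a_j\ge\delta^{-1/\theta}$, and (4) yields $\Pr[J<j]\le a_j^{-\theta}\le\delta$.

**Running time.** Sort each user's records. The record $r$ of rank $t$ in $D(u)$ survives $T_\tau$ exactly when $\tau\le\min\{\Phi_{\rm rec}(r),\Phi_{\rm user}(u)/t\}$. A backward pass over each user assigns every increment of that user's cost to the grid level where it appears. Cumulative sums then give $H_0,\dots,H_{n_0}$.

For $i\ge n_0$ we have $H_i=0$. Since $w$ decreases, indices $i>n_0$ can be omitted from the minimum, so each $a_j$ takes $O(n_0+1)$ time. Sample $N_1,\dots,N_{n_0}$ directly.

For the remaining levels, draw $\mathrm{Poisson}(Z\delta/\theta)$ independent proposals $j=n_0+\lfloor U^{-1/\theta}\rfloor$, with $U$ uniform on $(0,1)$. A proposal equals $j$ with probability $w(j-n_0)$. Accept it with probability $\theta a_j/(\delta\,w(j-n_0))\le1$. By Poisson thinning, the accepted counts have the law of $(N_j)_{j>n_0}$. The expected number of proposals is $\delta<1$. ∎

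### A.4 Proof of Theorem 5.2

Step 1 is $\alpha$-private. For each fixed $\tau$, step 2 is $(1-\alpha)$-private by Lemma 2(3). Composition gives Hybrid-PDP.

With probability at least $1-\beta/3$, both claims of Theorem 5.1 hold. Lemma 2(1) then bounds the cost, and Lemma 1 bounds the number of deletions. The budget passed to $\mathcal M$ is at least $(1-\alpha)\varepsilon_L(D)/(2\gamma)$. Given $\tau$, the error bound of $\mathcal M$ on $D'$ fails with probability at most $\beta/2$. A union bound and the triangle inequality finish the proof. ∎

### A.5 Proof of Lemma 3

**Sampling.** Sample records independently with probabilities $v=(v_r)$, and run a $b$-DP mechanism on the sample. Let $f(v)$ be the probability of a fixed output event.

As a function of one coordinate, $f=(1-v_r)f_0+v_rf_1$, where $f_0$ and $f_1$ are within a factor $e^b$. Hence $|f_1-f_0|\le(e^b-1)\min\{f_0,f_1\}\le(e^b-1)f$. Changing $v_r$ by $z$ thus multiplies $f$ by at most $1+(e^b-1)|z|$. Changing the coordinates in turn gives

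$$f(v')\le\exp\bigl((e^b-1)\|v'-v\|_1\bigr)\,f(v). \tag{5}$$

**Stability.** Suppose the eligible set of user $u$ grows from $m$ to $m+t$ records. The retention vector moves in $\ell_1$ norm by

$$d=m\bigl(p(m)-p(m+t)\bigr)+t\,p(m+t).$$

If $m\ge4\kappa$, then $d=0$. Otherwise, replacing $t$ by the real number $z=\min\{t,4\kappa-m\}$ leaves $d$ unchanged. We have $p(m)-p(m+z)\le z/(3\kappa)$ and $p(m+z)\le(4\kappa-m-z)/(3\kappa)$. Therefore

$$d\le\frac{z(4\kappa-z)}{3\kappa}\le\frac43\min\{t,\kappa\}.$$

With $e^b-1=3s\tau/4$, inequality (5) bounds the privacy loss by $s\tau\min\{t,\kappa\}$. For one eligible record, this is at most $s\Phi_{\rm rec}(r)$. For a user, it is at most $s\tau\kappa=s\Phi_{\rm user}(u)$. Ineligible records have no effect.

**Deletions.** Let $X_u$ be the number of records that $u$ loses. Clearly $\varepsilon_{\min}(D)\,\mathbb EX_u\le\Phi_{\rm user}(u)$. By Lemma 2(1), it remains to bound the same quantity by the record budget that $T_\tau$ deletes from $u$.

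Both truncations delete every ineligible record, and each such record has budget at least $\varepsilon_{\min}(D)$. If $u$ has $m\le\kappa$ eligible records, none of them is lost. If $m>\kappa$, then $m\,\varepsilon_{\min}(D)\le\kappa\tau$ gives

$$\varepsilon_{\min}(D)\,m\,(1-p(m))\le\kappa\tau\cdot\frac{m-\kappa}{3\kappa}\le\tau\,(m-\lfloor\kappa\rfloor).$$

The right side is at most the total budget of the eligible records deleted by $T_\tau$. ∎

### A.6 Proof of Theorem 5.3

The choice of truncation depends only on $\tau$. Privacy therefore follows from Theorem 5.1, Lemmas 2(3) and 3, and composition.

Fix a threshold $\tau$ satisfying both claims of Theorem 5.1. If top-truncation is used, the deletion bound follows as in A.4.

Suppose soft truncation is used. The function $\ln(1+3x/4)/x$ decreases and is below $1/2$ at $x=2$, so $(1-\alpha)\tau<2$. Thus $\varepsilon_{\min}(D)<\gamma\tau<8$. Since $(1+\theta)^2/(\alpha\theta)\ge8$,

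$$\mu:=K(\rho(D))/\varepsilon_{\min}(D)\ge\ln(6/\beta).$$

The number $X$ of deletions is a sum of independent Bernoulli variables, and $\mathbb EX\le\mu$ by Lemma 3. Markov's inequality for $e^X$ gives
$$\Pr[X>3\mu]\le e^{(e-1)\mu-3\mu}\le e^{-\mu}\le\beta/6.$$

Since $g$ increases, the downstream budget is at least the stated one. The total failure probability is at most $\beta/3+\beta/6+\beta/2=\beta$, and the triangle inequality gives the error bound. ∎

### A.7 Proof of Theorem 6.1

Call the mechanism $\mathcal A$. Let $D_0$ consist of $n$ records of budget $\xi$, where $n\xi>K(\hat\varepsilon P/\xi)$. Every $D\supseteq D_0$ has $H_D(\tau)\ge n\xi$ for $\tau\in(\xi,\hat\varepsilon]$. By Definition 4.1 and (2), such a dataset has $\rho(D)\le\xi/\varepsilon_{\min}(D)\le P$. In particular,

$$\Pr[\mathcal A(D_0)-n>k/\xi]\le\beta. \tag{6}$$

First add $\lceil(2k+1)/\xi\rceil$ records of budget $\xi$, at cost at most $2k+2$. An accurate answer on this dataset exceeds $n+k/\xi$. Lemma 1 and (6) give $(1-\beta)e^{-2k-2}\le\beta$, which implies the first inequality.

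Next let $\Gamma=2k+3$, $t=\lfloor\ln P/\ln\Gamma\rfloor$ and $\xi_j=\xi\Gamma^{-j}$. For $1\le j\le t$, form $D_j$ by adding $\lceil(k+1)/\xi_j\rceil$ records of budget $\xi_j$ to $D_0$. This costs at most $k+2$. With probability at least $1-\beta$,

$$\mathcal A(D_j)-n\in[\,1/\xi_j,\ (2k+2)/\xi_j\,].$$

These intervals are disjoint and lie above $k/\xi$. Lemma 1 and (6) give $t(1-\beta)e^{-k-2}\le\beta$. Since $\ln P<(t+1)\ln\Gamma$, the second inequality follows.

Together, the two inequalities give $(\ln P)/\beta<4e^{2k+2}\ln(2k+3)$, which proves the first asymptotic claim. Taking logarithms in the second inequality proves the other. ∎

### A.8 Proof of Theorem 6.2

Let $\kappa\ge2$ and $\varepsilon\le\min\{\hat\varepsilon,1/(2c\kappa)\}$, and suppose such a reduction exists. For a fixed user $u$ and each possible record $r$ of $u$, define

$$v_r(D)=\Pr[\,b\ge c\varepsilon\text{ and }r\in S\,]\quad\text{on input }D.$$

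**Privacy forces $v$ to be stable.** Fix signs $\sigma_r\in\{\pm1\}$ for the records of $u$, and let

$$X(S,b)=c\varepsilon\,\mathbf 1[b\ge c\varepsilon]\sum_{r\in S(u)}\sigma_r,\qquad |X|\le2c\kappa\varepsilon\le1.$$

Let $\mathcal M(S,b)$ output $1$ with probability $e^X/6<1/2$, and $0$ otherwise. This mechanism is $b$-DP. Indeed, neighboring probabilities $\pi'\le\pi$ satisfy $\pi\le e^b\pi'$. Also $\pi-\pi'\le(e^b-1)\pi'\le(e^b-1)(1-\pi)$, so $1-\pi'\le e^b(1-\pi)$.

For neighbors $D_1,D_2$ with budget $\varphi$, Hybrid-PDP gives $\mathbb E_1e^X\le e^\varphi\,\mathbb E_2e^X$. By Jensen's inequality and $e^X\le1+X+X^2$,

$$\mathbb E_1X-\mathbb E_2X\le\varphi+4c^2\kappa^2\varepsilon^2.$$

Choose $\sigma$ to be the signs of $v(D_1)-v(D_2)$, and set $\nu=1/c+4c\kappa^2\varepsilon$. We obtain

$$
\|v(D_1)-v(D_2)\|_1\le
\begin{cases}\nu&\text{for record neighbors},\\ \kappa\nu&\text{for user neighbors}.\end{cases} \tag{7}
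$$

**Growing one user.** Take $n$ users, and order each user's possible records independently and uniformly at random. Pick $u$ uniformly among these users. Let $D^{(m)}$ contain the first $m$ records $r_1,\dots,r_m$ of $u$ and the first $\kappa$ records of every other user.

By symmetry, $q_m=\mathbb E\,v_{r_i}(D^{(m)})$ is the same for all $i\le m$. The dataset $D^{(\kappa)}$ does not depend on $u$ and has $\varepsilon_{\min}=\varepsilon$. The assumed guarantee therefore gives $q_\kappa\ge1-\beta-o(1)$ as $n\to\infty$.

Apply (7) to $D^{(m)}$ and $D^{(m+1)}$, and take expectations:

$$m(q_m-q_{m+1})+q_{m+1}\le\nu,\qquad\text{that is,}\qquad\frac{\nu-q_{m+1}}{m}\le\frac{\nu-q_m}{m-1}.$$

Chaining these for $m=\kappa,\dots,2\kappa-2$ gives $q_{2\kappa-1}\ge2q_\kappa-\nu$.

On the other hand, $v(D^{(0)})=0$ because $S\subseteq D^{(0)}$. The user-level case of (7) thus gives $(2\kappa-1)q_{2\kappa-1}\le\kappa\nu$. Combining the two bounds and letting $n\to\infty$,

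$$2(1-\beta)\le\Bigl(\frac1c+4c\kappa^2\varepsilon\Bigr)\frac{3\kappa-1}{2\kappa-1}.$$

Since $3/(2c)<2(1-\beta)$, this is false for a large enough $\kappa$ and all sufficiently small $\varepsilon$. ∎
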